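\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}

\title{Rezoning a Planar Map:\\ Sharp Bounds for Diffusion Distance and Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion distance of Weighill and Williams scores a spatial distribution by the time that a Markov chain on the adjacency graph of areal units needs to flatten it. We determine how far a redrawing of the units can stretch the range of this score. Let $G$ be a plane graph of bounded degree with $h$ holes (large bounded faces), and let $G'$ be any bounded degree graph roughly isometric to it. We prove that the largest $\ell_1$ diffusion distance, which is the total variation mixing time, changes by a factor $O(h+1)$. For $1<p\le\infty$ the largest $\ell_p$ diffusion distance changes by a factor $O(\log(h+2))$. Neither bound involves the number of units, and both are attained for every $h$. In particular, Kozma's conjecture that the uniform mixing time is a rough isometry invariant, which is false in general, holds for planar triangulations of bounded degree. The proofs use the Reeb graph of an electrical potential to divide the current into $O(h+1)$ tubes. We also show that, for a fixed population with square integrable density, the diffusion distance per unit is stable under regular reaggregation at any scale.
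\end{abstract}

\section{Introduction}

Areal data come with boundaries that could have been drawn differently. The dependence of a statistic on this choice is the Modifiable Areal Unit Problem (MAUP)~\cite{Op}. Weighill and Williams~\cite{WW} recently proposed to quantify the clustering of a distribution $f$ by its diffusion distance, the number of Metropolis-Hastings steps on the adjacency graph that bring $f$ close to uniform. They name the MAUP as the first limitation of the method. They suggest that diffusion should soften the problem, and they observe that their statistic relies on features of geographic graphs that are not well understood.

There is good reason for concern. Diffusion distance has no fixed scale. Its largest value on a given map, which we call the \emph{diffusion radius}, is the mixing time of the chain, and mixing times can be fragile. On a bounded degree graph with $N$ vertices, a bounded distortion of the geometry can multiply the total variation mixing time by $\log N$ and the uniform mixing time by $\log\log N$~\cite{DP,HPs,He}. If this could happen on the map of a city, the scale against which its score is read would be an artifact of the tract boundaries.

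We show that on a planar map the size of this effect is governed by the number $h$ of holes, such as lakes or enclaves. The worst-case factor by which a bounded rezoning changes the diffusion radius is
\[
\Theta(h+1)\quad\text{in }\ell_1,\qquad\qquad \Theta(\log(h+2))\quad\text{in }\ell_p,\ 1<p\le\infty
\]
(Theorem~\ref{thm:main}). No assumption is made on the outline of the map, its volume growth or its bottlenecks.

Both upper bounds come from one estimate. When a unit current crosses the map, its equipotential curves fall into at most $3h+1$ families of parallel curves. We show that a superharmonic function of bounded energy behaves along each family like a function of one variable, even if it is superharmonic for the other zoning. Applied to an expected exit time, this gives the $\ell_1$ bound. Applied after a Doob transform, it shows that rezoning changes exponential moments of exit times by at most $e^{O(h+1)}$, once time is rescaled by a constant. Diffusion removes an error of that size within $O(\log(h+2))$ mixing times.

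We then construct one family of maps that attains both bounds. Finally we treat a fixed population, for which a short argument allows the two zonings to have unrelated sizes.

\subsection{Related work}

\paragraph{Robustness of mixing times.}
Kozma~\cite{Ko} conjectured that the uniform mixing times of roughly isometric bounded degree graphs are comparable; see also~\cite[Open Problem 8.23]{AF}. Ding and Peres~\cite{DP} disproved the total variation analogue, and Hermon and Peres~\cite{HPs} obtained the optimal factor $\log N$. Hermon~\cite{He} disproved the conjecture itself, with the optimal factor $\log\log N$. On the positive side, mixing times of trees are robust under bounded changes of edge weights, by Peres and Sousi~\cite{PS} for $p=1$ and Hermon and Peres~\cite{HP} for $p>1$. Addario-Berry and Roberts~\cite{ABR} treated $p=1$ for graphs roughly isometric to trees. The other positive cases surveyed in~\cite{HK}, such as tori, rely on symmetry or on geometric upper and lower bounds that happen to match. Bounded degree trees and triangulations both belong to our case $h=0$. We know of no earlier result for general triangulations, or of one in terms of topology.

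\paragraph{Hitting times and level sets.}
The link between mixing and hitting large sets is due to Aldous~\cite{Al}, Oliveira~\cite{Ol} and Peres and Sousi~\cite{PS}. Our Lemma~\ref{lem:exit} is a version of it, proved as in~\cite{BHP}. The last step of the $\ell_p$ bound is the spectral profile argument of~\cite{GMT}. The principle that cuts are coarsely connected when short cycles generate the cycle space goes back to Babson and Benjamini~\cite{BB} and Tim\'ar~\cite{Ti}. Section~\ref{sec:fixed} uses discretization in the style of Kanai~\cite{Ka}.

\paragraph{Sensitive examples.}
Steering a walk towards or away from traps by a bounded perturbation is the mechanism of~\cite{DP}, which builds on~\cite{Be91}. Tuning the traps so that every logarithmic scale contributes equally comes from~\cite{Ko,He}. Our construction does both in the plane with the smallest possible order of holes.

\subsection{Limitations}

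All constants depend on the maximal degree and the distortion of the rezoning, and we have not optimized them. Theorem~\ref{thm:main} concerns the maximum over $f$, while Proposition~\ref{prop:fixed} concerns a single $f$ that is not too concentrated. We claim nothing for an individual point mass, whose mixing time can be very unstable~\cite{Be21}. Our extremal maps have exponentially many units in $h$, so they show that the orders are correct but are not models of cities.

\section{Preliminaries}

Graphs are finite and connected, with at least two vertices. We fix an integer $K\ge2$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $K$. The symbol $\asymp$, the word ``bounded'' and the constants $C$ are understood in the same way. The uniform distribution is $\tau$.

\subsection{Chains and diffusion distance}

A symmetric stochastic matrix $P$ is \emph{admissible} on $G$ if $P_{xy}\ge 1/K$ for adjacent $x,y$, if $P_{xy}=0$ for distinct non-adjacent $x,y$, and if all its eigenvalues are at least $-1+1/K$. Degrees are then at most $K$. The Metropolis-Hastings chain of~\cite{WW} has $P_{xy}=1/\max(\deg x,\deg y)$ on edges. For bounded degrees and suitable $K$, its lazy version is always admissible. The chain itself is admissible if every vertex is within bounded distance of a triangle, since the quadratic form of $\mathrm{Id}+P$ is $\frac12\sum_{x,y}P_{xy}(g(x)+g(y))^2$.

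Following~\cite{WW}, put $\diff^P_{p,\epsilon}(f\to\tau)=\min\{n\ge0:\|fP^n-\tau\|_p<\epsilon\}$. The \emph{diffusion radius} is
\[
\rad_p(P)=\max_f\ \diff^P_{p,\epsilon}(f\to\tau),\qquad \epsilon=\tfrac12\|\tau\|_p,\qquad 1\le p\le\infty .
\]
This is the usual $L^p$ mixing time, and it increases with $p$. By submultiplicativity, replacing $\frac12$ by another fixed number in $(0,1)$ changes it by at most a constant factor. This covers the tolerances recommended in~\cite{WW}. Riesz--Thorin interpolation gives the standard bound
\begin{equation}\label{eq:p}
\rad_p\le\rad_\infty\le\lceil p/(p-1)\rceil\,\rad_p\qquad(1<p<\infty).
\end{equation}
We write $0=\lambda_1<\lambda_2\le\cdots$ for the eigenvalues of $\mathrm{Id}-P$, and $\trel=1/\lambda_2$. Admissibility gives $|1-\lambda_k|\le e^{-\lambda_k/C}$.

\subsection{Networks and exit times}

For conductances $a_{yz}=a_{zy}\ge0$, let $L_ag(y)=\sum_za_{yz}(g(y)-g(z))$. Let $dg_e$ denote the increment of $g$ along an edge $e$, and put
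\[
\E_a(g,g')=\sum_ea_e\,dg_e\,dg'_e=\sum_y g(y)L_ag'(y),\qquad \E_a(g)=\E_a(g,g).
\]
Expanding edge by edge gives
\begin{equation}\label{eq:ground}
\E_a(\eta g)=\E_a(\eta^2g,g)+\sum_{e=yz}a_e\,g(y)g(z)(d\eta_e)^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:barta}
\chi>0\text{ and }L_a\chi\ge\Theta\chi\text{ on }D\quad\Longrightarrow\quad \E_a(g)\ge\Theta\sum g^2\ \text{ for all $g$ supported in }D .
\end{equation}

\begin{lemma}[Exit times and potentials]\label{lem:exit}
Let $P$ be admissible on $N$ vertices. The expected exit time from a set of at most $N/2$ vertices is at most $4\,\rad_1(P)$. If $(\mathrm{Id}-P)u_{xz}=\delta_x-\delta_z$ and $\Lambda=\max_{x,z}\min_{b\in\mathbb R}\|u_{xz}-b\|_1$, then
\[
\trel\lesssim\rad_1(P)\lesssim\Lambda .
\]
\end{lemma}

\begin{proof}
After $\rad_1$ steps the chain is outside such a set with probability at least $1/4$, from any start. This proves the first claim. Also $|1-\lambda_2|^{\rad_1}\le1/2$, so $\trel\lesssim\rad_1$.

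Let $x\in D$ and $|D|\le N/2$. The Green function $g$ of the chain started at $x$ and killed outside $D$ is an average of the $u_{xz}$ plus a constant. Thus $\|g-b\|_1\le\Lambda$ for some $b$. As $g=0$ outside $D$, we have $N|b|\le2\Lambda$, so the expected exit time $\|g\|_1$ is at most $3\Lambda$. Similarly, an eigenfunction $g$ for $\lambda_2$ is, up to a constant, a combination of the $u_{xz}$ with total weight $\lambda_2\|g\|_1/2$. It has mean zero, so $\|g\|_1\le2\min_b\|g-b\|_1$, and hence $\trel\le\Lambda$.

Starr's maximal inequality states that $\|\sup_t|P^tg|\|_2^2\le8\|g\|_2^2$ (see~\cite[(3.15)]{HP}). Apply it to $g=P^s(\mathbf 1_Z-\tau(Z))$, where $Z$ is any set and $s=\lceil C\Lambda\rceil$. Outside a set of at most $N/2$ vertices we get $\sup_{t\ge s}|P^t(y,Z)-\tau(Z)|\le1/10$. The strong Markov property at the exit time from that set gives $|P^{s+t}(x,Z)-\tau(Z)|\le1/10+3\Lambda/t$ for all $x$. Take $t=\lceil30\Lambda\rceil$.
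\end{proof}

\section{Diffusion radius under rezoning}

\begin{definition}[Holes and rezonings]
A \emph{hole} of a plane graph is a bounded face whose boundary walk has length greater than $K$. A graph $G'=(V',E')$ is a \emph{rezoning} of $G=(V,E)$ if there is a relation between $V$ and $V'$, involving every vertex of both, such that for related pairs $(x,x')$ and $(y,y')$,
\[
d_G(x,y)\le1\Rightarrow d_{G'}(x',y')\le K,\qquad d_{G'}(x',y')\le1\Rightarrow d_G(x,y)\le K .
\]
\end{definition}

Up to the value of $K$, this is rough isometry. For example, take two partitions of a region into connected zones, where each zone of either partition overlaps boundedly many zones of the other, and relate the zones that overlap.

\begin{theorem}[Sharp sensitivity of the diffusion radius]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Let $G$ be a plane graph with at most $h$ holes, let $G'$ be any rezoning of $G$, and let $P,P'$ be admissible on $G,G'$. There are constants $C=C(K)$ and $C_p=C(K,p)$ such that
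\[
\rad_1(P')\le C(h+1)\,\rad_1(P),\qquad \rad_p(P')\le C_p\log(h+2)\,\rad_p(P)\quad(1<p\le\infty).
\]
The same bounds hold with $P$ and $P'$ exchanged.
\item[(b)] For an absolute constant $K$ and every $h\ge0$, there is a pair as in (a), with both graphs plane and having at most $h$ holes, whose lazy Metropolis-Hastings chains satisfy $\rad_1(P')\gtrsim(h+1)\,\rad_1(P)$. There is another such pair with $\rad_1(P')\gtrsim\log(h+2)\,\rad_\infty(P)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Kozma's conjecture]
Lazy simple random walk differs from the chain with $P_{xy}=1/(2\max\deg)$ on edges only in its holding probabilities. For bounded degrees this changes mixing times by bounded factors (\cite[Corollary 9.5]{PS}, \cite[Corollary 2.1 and Remark 2.2]{HP}). So part (a) also holds for lazy simple random walk. This proves Kozma's conjecture and its total variation analogue whenever one of the two graphs is plane with boundedly many holes.
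\end{remark}

Part (a) occupies the rest of this section. Part (b) is proved in Section~\ref{sec:examples}.

\subsection{A common vertex set}

Let $N=|V|$, $N'=|V'|$ and $U=V\sqcup V'$. Give every vertex a \emph{parent}, a related vertex of the other graph. Each vertex has boundedly many children, so $N\asymp N'$. Define conductances $c$ on $U$ by putting $P_{xy}$ on the edges of $G$ and attaching each vertex of $V'$ to its parent by a pendant edge of conductance $1$. Define $c'$ in the same way from $P'$, with $V$ pendant. Write $L,\E$ and $L',\E'$ for their Laplacians and energies. If a function $g$ on $V'$ is \emph{copied} to $V$ from the parents, then $L'g=(\mathrm{Id}-P')g$ on $V'$ and $L'g=0$ on $V$.

Let $H$ be the union of the two networks. The ends of any edge of $H$ are joined in each network by a path of length at most $K+2$. Hence $\E\asymp\E'$. The Poincar\'e inequality on $V$, together with the pendant edges, gives
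\begin{equation}\label{eq:poincare}
\sum_{y,z\in U}(g(y)-g(z))^2\lesssim N\,\trel(P)\,\E(g),
\end{equation}
and likewise for $P'$. Thus $\trel(P)\asymp\trel(P')$. Spielman and Teng~\cite{ST} proved that the combinatorial Laplacian of a planar graph of maximal degree $\Delta$ has spectral gap at most $8\Delta/N$. With Lemma~\ref{lem:exit} this yields
\begin{equation}\label{eq:ST}
\rad_1(P)\gtrsim N,\qquad\rad_1(P')\gtrsim N .
\end{equation}

Let $X$ be the simplicial complex on $U$ whose edges and triangles are the pairs and triples of $H$-diameter at most $K+3$. Its degrees are bounded, and its first Betti number satisfies
\begin{equation}\label{eq:betti}
b_1(X)\le h .
\end{equation}
Indeed, any closed walk of $H$-diameter at most $K+3$ bounds in $X$. So each edge of $X$ is homologous to a path in $H$, and then to a path in the network $c$. Therefore $H_1(X)$ is generated by the boundaries of the bounded faces of $G$, and only the holes can contribute.

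From now on planarity is used only through \eqref{eq:ST} and \eqref{eq:betti}. These are symmetric in $P$ and $P'$, so it suffices to prove each bound in one direction.

\subsection{Tubes of current}

Neighbors and distances now refer to $X$. Put $|\nabla g|(y)=\max_{z\sim y}|g(z)-g(y)|$. A \emph{weight} is a function $w:U\to[1,\infty)$ whose values at neighbors are comparable. Conductances $a$ on $H$ are \emph{$w$-elliptic} if $a_{yz}\lesssim w(y)$ and any neighbors $y,z$ are joined by a path of length at most $R$ on which $a_e\gtrsim w(y)$. Here $R$ is bounded. In that case, for every set $Y$,
\begin{equation}\label{eq:local}
\sum_{y\in Y}w|\nabla g|^2\lesssim\sum_{e\text{ within distance $R$ of }Y}a_e(dg_e)^2 .
\end{equation}
The networks $(1-t)c+tc'$ are $1$-elliptic, uniformly in $t\in[0,1]$.

A \emph{potential} for $a$ is a function $u$ that is constant on a nonempty $H$-connected set $S$ and satisfies $L_au=\delta_x$ outside $S$, for some $x\notin S$. Extend $u$ linearly over $X$. Its \emph{Reeb graph} is obtained by collapsing each component of each level set to a point. This is a finite connected graph whose first Betti number is at most $b_1(X)$~\cite{DW}. Its nodes are the images of the vertices, and $u$ is strictly monotone on its edges. We say that a vertex lies in a part of the Reeb graph if its image does. Levels $s$ below are always chosen different from the values of $u$ at vertices.

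\begin{lemma}[Tube decomposition]\label{lem:tubes}
The Reeb graph of a potential consists of at most $2h+2$ points, called \emph{junctions}, and at most $3h+1$ open arcs, called \emph{tubes}, on which $u$ is strictly monotone. For a tube $T$, let $\gamma_T(s)$ be the set of edges of $X$ that cross it at level $s$, oriented so that $du_e>0$. Then $\gamma_T(s)$ is connected, and for every function $g$ and levels $s<s'$ of $T$,
\begin{equation}\label{eq:div}
\sum_{e\in\gamma_T(s)}a_e\,dg_e-\sum_{e\in\gamma_T(s')}a_e\,dg_e=\sum_{y\in T:\ s<u(y)<s'}L_ag(y).
\end{equation}
The \emph{flux} $\phi_T=\sum_{e\in\gamma_T(s)}a_e\,du_e$ does not depend on $s$, and the fluxes of the tubes at a given level sum to $1$.
\end{lemma}

\begin{proof}
Consider a maximal set of vertices that is connected by edges of positive conductance and on which $u$ is constant. If it avoids $x$ and $S$, harmonicity forces it to have both a higher and a lower neighbor. Hence every node other than the images of $x$ and $S$ has an upward and a downward edge. Suppress those of degree two. If $n$ nodes remain besides these two images, and $m$ arcs remain, then $2m\ge3n+2$ and $m\le n+1+h$. This gives $n\le2h$ and $m\le3h+1$.

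A level component passes from one edge to another through triangles, and two edges of a triangle share a vertex. So $\gamma_T(s)$ is connected. An edge can leave the set on the right of \eqref{eq:div} only through $\gamma_T(s)$ or $\gamma_T(s')$, and edges lying in both cancel on the left. This proves \eqref{eq:div}, and $g=u$ shows that the flux is constant. Finally, the total flux at level $s$ is $\sum_{u>s}L_au=1$.
\end{proof}

In particular each edge carries current at most $1$, so $|\nabla u|\lesssim1$. Fix a bounded $B\ge1$ such that $u$ changes by at most $B/2$ over distance $10R$. For a tube with levels $(\alpha,\beta)$, put $\alpha_*=\max(\alpha,B)$. Its \emph{core} is the interval $[4\alpha_*,\beta/4]$, which may be empty. A \emph{band} is an interval $[r,r']\subset[2\alpha_*,\beta/2]$ with $r'\le8r$. A vertex is \emph{near} the band if it is within distance $3R$ of a vertex or edge meeting $T$ at these levels. Such vertices and their $R$-neighborhoods lie in $T$ and have $u\asymp r$. Since $a_e(du_e)^2$ is the integral of $a_e|du_e|$ over the levels crossed by $e$, \eqref{eq:local} gives
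\begin{equation}\label{eq:band}
\sum_{y\text{ near }[r,r']}w|\nabla u|^2\lesssim\phi_T\,r .
\end{equation}

We will study functions $q$ on $U$ that satisfy, for some $w$-elliptic conductances $a'$,
\begin{equation}\label{eq:hyp}
\sum_Uw|\nabla q|^2\lesssim1,\qquad L_{a'}e^{-q}\le0\ \text{ on }\{u>0\}.
\end{equation}
Let $m_T(s)$ be the minimum of $q$ on the endpoints of $\gamma_T(s)$. Let $\osc_T(s)$ be the oscillation (maximum minus minimum) of $q$ within distance $2R$ of $\gamma_T(s)$. By connectedness, $\osc_T(s)\le\sum_{e\in\gamma_T(s)}o_e$, where $o_e$ is the oscillation of $q$ within distance $2R$ of $e$. Since $w\ge1$, we have $\sum_eo_e^2\lesssim1$. Cauchy--Schwarz and \eqref{eq:band} therefore give, on every band,
\begin{equation}\label{eq:osc}
\int_r^{r'}\osc_T(s)\,ds\le\sum_{e\text{ meeting the band}}|du_e|\,o_e\lesssim\sqrt r .
\end{equation}
Next let $0<s_1<s_2$ be levels of $T$. The maximum principle for $e^{-q}$ shows that $q\ge\min(m_T(s_1),m_T(s_2))$ at the vertices of $T$ between them. For $s_1<s<s_2$, every endpoint of $\gamma_T(s)$ is such a vertex or an endpoint of $\gamma_T(s_1)\cup\gamma_T(s_2)$. Thus
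\begin{equation}\label{eq:unimodal}
m_T(s)\ge\min(m_T(s_1),m_T(s_2)).
\end{equation}

\begin{proposition}[Variation along the current]\label{prop:var}
Let $u$ be a potential for $w$-elliptic conductances, with $u\le0$ on $S$, and let $q$ satisfy \eqref{eq:hyp}. Let $\omega_T$ be the oscillation of $m_T$ on the core of $T$, or $0$ if the core is empty. Put $v=\max(u,0)$ and
\[
\cI=\sum_Uw|\nabla v||\nabla q|,\qquad\cJ=\sum_U(1+v)\,w|\nabla q|^2,\qquad\cA=h+1+\sum_T\phi_T\,\omega_T .
\]
Then $\cI\lesssim\cA+\sqrt{\cA\cJ}$.
\end{proposition}

Cauchy--Schwarz alone gives such a bound with $\cA$ replaced by the number of dyadic scales of $v$, which can be of order $\log N$. The proposition removes this dependence on the size of the map. Its proof is in Appendix~\ref{app}.

\subsection{The $\ell_1$ bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $p=1$]
Fix $x\ne z$ in $V$, and let $Lu=\delta_x-\delta_z$ on $U$. This is a potential for $c$ that extends $u_{xz}$. Add a constant so that $0$ is a median of $u$ on $V'$. Put $t=4\,\rad_1(P')$, and let $tq$ be the expected exit time of $P'$ from $V'\cap\{u>0\}$, copied to $V$. By Lemma~\ref{lem:exit} and \eqref{eq:ST},
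\[
0\le q\le1,\qquad L'q=t^{-1}\mathbf 1_{V'}\ \text{ on }\{u>0\},\qquad\E'(q)\le N'/t\lesssim1 .
\]
Convexity gives $L'e^{-q}\le-e^{-q}L'q$. So Proposition~\ref{prop:var} applies with $w=1$, $a=c$ and $a'=c'$. Since $\phi_T,\omega_T\le1$, we have $\cA\lesssim h+1$.

Let a bar denote the average over the ends of an edge. We have $\E'(vq,q)=\sum vqL'q\le\E'(v,q)\lesssim\cI$, and therefore
\[
\sum_ec'_e\,\bar v_e(dq_e)^2=\E'(vq,q)-\sum_ec'_e\,\bar q_e\,dv_e\,dq_e\lesssim\cI .
\]
The values of $1+v$ at neighbors are comparable, so $\cJ\lesssim1+\cI$. The proposition now gives $\cI\lesssim h+1+\sqrt{(h+1)(1+\cI)}$, whence $\cI\lesssim h+1$. It follows that
\[
\sum_{V'}v=t\,\E'(v,q)\lesssim(h+1)t .
\]
The same argument applies to $-u$. Since $|\nabla u|\lesssim1$, we get $\sum_V|u|\lesssim\sum_{V'}|u|+N\lesssim(h+1)t$. Lemma~\ref{lem:exit} gives $\rad_1(P)\lesssim(h+1)\,\rad_1(P')$.
\end{proof}

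\subsection{Exponential moments of exit times}

The solution of $L\psi=\theta\psi$ on $D$ with $\psi=1$ outside $D$ is an exponential moment of the continuous-time exit time from $D$. We now compare such functions for the two networks.

\begin{proposition}[Comparison of exponential moments]\label{prop:gauge}
Let $D\subsetneq U$ be nonempty with $H$-connected complement. Suppose that $0<\Theta\le1/|D|$, and that $\chi\ge1$ satisfies $L\chi\ge\Theta\chi$ on $D$. Then there are $\Theta'\gtrsim\Theta$ and $\chi'$ with
\[
L'\chi'=\Theta'\chi'\ \text{ on }D,\qquad1\le\chi'\le e^{C(h+1)}\chi .
\]
\end{proposition}

\begin{proof}
Let $c_t=(1-t)c+tc'$, with Laplacian $L_t$ and energy $\E_t\asymp\E$. By \eqref{eq:barta} there is $\theta_0\asymp\Theta$, with $\theta_0\le\Theta/2$, such that $\E_t(g)\ge2\theta_0\sum g^2$ for all $t\in[0,1]$ and all $g$ supported in $D$. For $0<\theta\le\theta_0$, the restriction of $L_t-\theta$ to $D$ is positive definite with nonpositive off-diagonal entries. Its inverse $\mathcal G$ therefore has nonnegative entries, and it has norm at most $1/\theta$.

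Put $\psi=\psi_{t,\theta}=1+\theta\mathcal G\mathbf 1_D$. Then $L_t\psi=\theta\psi$ on $D$ and $\psi=1$ outside $D$. Positivity of $\mathcal G$ gives $\psi\ge1$ and $\psi_{0,\theta_0}\le\chi$. Moreover $\sum(\psi-1)^2\le|D|$, so
\[
\E_t(\psi)=\theta\sum_D\psi(\psi-1)\le2\theta|D|\le1 .
\]
Hence $w=\psi^2$ is a weight, and $q=\log\psi$ satisfies $\sum w|\nabla q|^2\lesssim1$. We claim that for every $x\in D$,
\begin{equation}\label{eq:pde}
|\partial_tq(x)|\le C_0\bigl(h+1+\theta\,\partial_\theta q(x)\bigr)
\end{equation}
with $C_0$ bounded. Along the curve $\theta=\theta_0e^{-C_0t}$, the derivative of $q(x)$ is then at most $C_0(h+1)$. The proposition follows with $\Theta'=\theta_0e^{-C_0}$ and $\chi'=\psi_{1,\Theta'}$.

\textbf{The Doob transform.}
Put $a_{yz}=c_t(yz)\psi(y)\psi(z)$, which is $w$-elliptic. Let $u(y)=\mathcal G(x,y)/(\psi(x)\psi(y))$ on $D$ and $u=0$ elsewhere. The identity $L_a(g/\psi)=\psi L_tg-gL_t\psi$ shows that, on $D$,
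\[
L_au=\delta_x,\qquad L_ae^{-q}=-\theta\psi\le0 .
\]
So Proposition~\ref{prop:var} applies with $a'=a$ and $v=u$. Differentiating the equation for $\psi$ gives
\[
Q:=\theta\,\partial_\theta q(x)=\theta\sum uw,\qquad|\partial_tq(x)|=|\E(u\psi,\psi)-\E'(u\psi,\psi)|\lesssim\cI+\cJ .
\]
It suffices to prove that $\cJ\lesssim1+Q$ and $\cA\lesssim h+1+Q$.

\textbf{Bounding $\cJ$.}
For $y\in D$ write $d_z=q(z)-q(y)$. The equation for $\psi$ reads $\theta=\sum_zc_t(yz)(1-e^{d_z})$. Therefore
\[
L_aq(y)=w(y)\bigl(\theta-\Gamma(y)\bigr),\qquad\Gamma(y)=\sum_zc_t(yz)\bigl(1-e^{d_z}+d_ze^{d_z}\bigr)\asymp\sum_zc_t(yz)\,d_z^2,
\]
where we used $|d_z|\lesssim1$ at neighbors. Now $\sum uL_aq=\sum qL_au=q(x)\ge0$, so $\sum uw\Gamma\le Q$. The values of $(1+u)w$ at neighbors are comparable, and we conclude that
\begin{equation}\label{eq:cost}
\cJ\lesssim1+Q,\qquad\sum u\,|L_aq|\le2Q .
\end{equation}

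\textbf{Bounding $\cA$.}
Let $T$ have nonempty core and flux $\phi>0$. Let $\cJ_T$ be the contribution of its vertices to $\cJ$. Extend $q$ linearly along edges, and let $F(s)$ be the average of $q$ at the points where the edges $e\in\gamma_T(s)$ cross level $s$, with weights $a_e\,du_e/\phi$. Current is conserved at each vertex, so $F$ extends to a continuous, piecewise linear function. Moreover,
\[
m_T\le F\le m_T+\osc_T,\qquad\phi F'(s)=\sum_{e\in\gamma_T(s)}a_e\,dq_e .
\]
By Cauchy--Schwarz and \eqref{eq:band}, the integral of $\phi|F'|$ over a band is $\lesssim\sqrt{\phi\cJ_T}$. Together with \eqref{eq:osc} and Markov's inequality, this yields $s_1\in[2\alpha_*,4\alpha_*]$ and $s_2\in[\beta/4,\beta/2]$ such that
\[
\osc_T(s_1)+\osc_T(s_2)\lesssim1,\qquad\phi\,s_2|F'(s_2)|\lesssim1+\cJ_T .
\]
By \eqref{eq:unimodal}, on the core we have $\min(F(s_1),F(s_2))-C\le m_T\le F$. Thus $\omega_T\le C+\int_{s_1}^{s_2}|F'|$. Applying \eqref{eq:div} to $q$ between $s$ and $s_2$, and integrating over $s$, gives
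\[
\phi\int_{s_1}^{s_2}|F'|\le\phi\,s_2|F'(s_2)|+\sum_{y\in T}u(y)\,|L_aq(y)| .
\]
Sum over the at most $3h+1$ tubes and use \eqref{eq:cost}. This gives $\cA\lesssim h+1+Q$, and \eqref{eq:pde} follows.
\end{proof}

\subsection{The $\ell_p$ bound}

Put $t_*=2\,\rad_2(P)$. Cauchy--Schwarz gives $|NP^{t_*}(x,y)-1|\le1/4$ for all $x,y\in V$. Also $t_*\gtrsim\trel(P)\gtrsim N$.

\begin{lemma}[Supersolutions on small sets]\label{lem:super}
Let $D\subset U$ with $0<|D|\le e^{-M}N$ and $M\ge1$. There are $\Theta\asymp M/t_*$ and $\chi$ such that $\Theta|D|\le1$, $1\le\chi\lesssim e^M$, and $L\chi\ge\Theta\chi$ on $D$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the exit time of $P$ from $D\cap V$. From any start, $\mathbb P(\sigma>t_*)\le\frac54e^{-M}\le e^{-M/2}$. With $\vartheta=M/(4t_*)$, the function $\chi(y)=\mathbb E_ye^{\vartheta\sigma}$ on $V$ is therefore at most $\sum_{k\ge0}e^{(k+1)M/4-kM/2}\lesssim e^M$. It satisfies $(\mathrm{Id}-P)\chi=(1-e^{-\vartheta})\chi$ on $D\cap V$. Here $1-e^{-\vartheta}\asymp\vartheta$, because $M\le\log N\lesssim t_*$.

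Let $\Theta\le1/2$ be a small multiple of $\vartheta$, and give each vertex of $V'$ the value of its parent times $1+2\Theta$. Then $L\chi\ge\Theta\chi$ on $V'$, and $L\chi\ge(1-e^{-\vartheta}-C\Theta)\chi\ge\Theta\chi$ on $D\cap V$. Finally $\vartheta|D|\lesssim Me^{-M}\le1$, so the multiple can be chosen with $\Theta|D|\le1$.
\end{proof}

\begin{lemma}[Eigenfunctions after rezoning]\label{lem:eigen}
If $(\mathrm{Id}-P')g=\lambda g$ with $\lambda>0$ and $\sum g^2=N'$, then $\|g\|_\infty\le e^{C(\lambda t_*+h+1)}$.
\end{lemma}

\begin{proof}
Copy $|g|$ to $V$ and call the result $\rho$. Then $L'\rho\le\lambda\rho$ on $U$, while $\sum\rho^2\lesssim N$ and $\E'(\rho)\lesssim\lambda N$. Put $M=C_1\lambda t_*$, with $C_1\ge1$ a large constant. Since $\lambda t_*\gtrsim1$, the number $M$ is large when $C_1$ is.

We first find a large connected set on which $\rho$ is small. Let $\eta=\min(1,(e^{-M}\rho-1)_+)$. Then $|\{\eta>0\}|\lesssim e^{-2M}N$ and $\E(\eta)\lesssim e^{-2M}\lambda N$. If $Z$ is a union of $H$-components of $\{\eta<1\}$, the function $(1-\eta)\mathbf 1_Z$ has energy at most $\E(\eta)$. By \eqref{eq:poincare},
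\[
|Z|\,|U\setminus Z|\lesssim Me^{-2M}N^2 .
\]
For large $M$, no such union has size between $|U|/4$ and $3|U|/4$, while the union of all the components is larger than that. So one component $S$ contains more than half of $U$. The same inequality shows that $D=U\setminus S$ has at most $e^{-M}N$ vertices. On $S$ we have $\rho<2e^M$, so we may assume that $D$ is nonempty.

Lemma~\ref{lem:super} and Proposition~\ref{prop:gauge} give $\chi'$ with $1\le\chi'\le e^{M+C(h+1)}$ and $L'\chi'=\Theta'\chi'$ on $D$, where $\Theta'\gtrsim C_1\lambda$. Choose $C_1$ so that $\Theta'>\lambda$. Suppose that $\rho/\chi'$ attains its maximum $b>0$ at $y\in D$. Then $b\chi'-\rho$ is nonnegative and vanishes at $y$, so
\[
0\ge L'(b\chi'-\rho)(y)\ge(\Theta'-\lambda)\rho(y)>0,
\]
which is impossible. The maximum is thus attained on $S$, and $\rho\le2e^M\chi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $p>1$]
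By \eqref{eq:p} we may take $p=2$. Let $\lambda'_k$ be the eigenvalues of $\mathrm{Id}-P'$, with orthogonal eigenfunctions $g_k$ normalized by $\sum g_k^2=N'$.

A function $g$ on $V'$, copied to $V$, satisfies $\E(g)\lesssim\E'(g)$ and $\sum_{V'}g^2\lesssim\sum_Vg^2+\E(g)$. By the min--max principle, $\lambda_k\le C\lambda'_k\le1/2$ whenever $\lambda'_k$ is below a small constant. Now $t_*$ is even, $\sum_k(1-\lambda_k)^{t_*}\le5/4$, and $t_*\gtrsim N'$. Hence $\sum_ke^{-C\lambda'_kt_*}\lesssim1$.

Fix $x\in V'$. Let $F_t=N'e^{-t(\mathrm{Id}-P')}\delta_x$ and
\[
Y(t)=\frac1{N'}\sum_{V'}F_t^2=\sum_ke^{-2\lambda'_kt}g_k(x)^2 .
\]
The preceding bound and Lemma~\ref{lem:eigen} give $\log Y(Ct_*)\lesssim h+1$.

The function $(F_t-Y/4)_+$ is supported on at most $4N'/Y$ vertices. Its squares sum to at least $N'Y/2$, because $(F-b)_+^2\ge F^2-2bF$ for $F,b\ge0$. While $Y$ exceeds a large constant, copy this function to $V$ and apply Lemma~\ref{lem:super} and \eqref{eq:barta} to its support, with $M=\frac12\log Y$. Truncation decreases energy, so
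\[
\frac{dY}{dt}=-\frac{2\,\E'(F_t)}{N'}\le-\frac{Y\log Y}{Ct_*} .
\]
Thus $\log\log Y$ decreases at rate at least $1/(Ct_*)$, and $Y$ is bounded by time $Ct_*\log(h+2)$. Since $\lambda'_2t_*\gtrsim1$, a further time $Ct_*$ brings $Y-1$ below $1/4$. The inequality $|1-\lambda'_k|\le e^{-\lambda'_k/C}$ transfers this to discrete time. Hence $\rad_2(P')\lesssim t_*\log(h+2)$.
\end{proof}

\section{Maps attaining the bounds}\label{sec:examples}

The examples consist of a row of traps beneath a hierarchy of bypasses. One zoning steers the walk onto the bypasses, and the other steers it through the traps.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For bounded $h$, take $G=G'$ to be a path. Otherwise choose $k$ with $n:=2^{k+1}\le h<2n$.

\textbf{Construction.}
Order the dyadic subintervals $I$ of $o=[0,2^k]$ of length $|I|\ge1$ by their right endpoints, breaking ties by increasing length. Let $d(I)$ be the number of intervals after $I$, and put $\ell_I=400^{d(I)}$. Join each $I\ne o$ to its dyadic parent by an \emph{up link}. If $I$ does not end at $2^k$, also join it by a \emph{forward link} to the interval of length $\max(|I|/2,1)$ that starts where $I$ ends. Both links lead to later intervals. Placing $I$ at the point $(\text{midpoint of }I,\ \log_2|I|)$ gives a straight-line drawing without crossings. The up links form a spanning tree, so there are fewer than $n$ bounded faces.

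To form $G$, replace the up link of $I$ by a path of length $\ell_I$ and its forward link by a path of length $400\ell_I$. To form $G'$, exchange these two lengths at every interval that has both links. Put $W=400^{5n}$. In both graphs attach the same complete binary trees, each by one edge at its root. The tree at $o$ has size in $[W,3W]$, and the tree at a unit interval $I$ has size in $[Wb_I/\ell_I,3Wb_I/\ell_I]$. For the first claim take $b_I=1$, and for the second take $b_I=1/d(I)$.

The two graphs are plane, have degrees at most $5$, and are rezonings of each other for an absolute $K$. Each has $\asymp W$ vertices, more than half of which lie in the tree at $o$.

The lazy Metropolis-Hastings conductances lie in $[1/10,1/4]$. Observe the walk only when it reaches an interval different from the last one, and call this the \emph{skeleton walk}. At each $I\ne o$, one link has length $\ell_I$ and the at most four others have length at least $400\ell_I$. So the skeleton walk takes the short link with probability at least $39/40$. Let $g(x,y)$ be the Green function of the full walk killed at $o$. By the series law, for intervals $J$ and $I\ne o$,
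\begin{equation}\label{eq:visits}
g(J,I)\asymp\ell_I\,\nu_J(I),
\end{equation}
where $\nu_J(I)$ is the expected number of skeleton visits to $I$ before $o$, starting from $J$.

\textbf{The slow zoning.}
Consider $G'$, and start from $J=[0,1]$. Put $y(I)=2^k+k-\min I$. If $I$ does not end at $2^k$, then $y(I)\ge2|I|$. A step from such an $I$ lowers $y$ by at most $|I|$ and at most doubles the length. If also $|I|>1$, the length is halved with probability at least $39/40$. In that case, in expectation, $|I|$ is multiplied by at most $\frac12+\frac2{40}<\frac23$, and $|I|^3/y$ is multiplied by at most $\frac14+\frac{16}{40}<\frac34$. Also $-\log y$ rises by at most $2|I|/y$. Hence
\[
\Phi_1=3|I|-y,\qquad\Phi_2=8|I|^3/y-\log y
\]
have nonpositive drift there. At a unit interval their increments are at most $4$ and $C/y$ respectively.

Stop at the first interval that ends at $2^k$. There $y=|I|+k$, so $\Phi_1\ge-k$ and $\Phi_2\ge-\log(2k)$. Initially $\Phi_1=3-2^k-k$ and $\Phi_2\le1-k\log2$. For large $k$, optional stopping gives
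\[
\sum_{|I|=1}\nu_J(I)\gtrsim2^k,\qquad\sum_{|I|=1}\frac{\nu_J(I)}{y(I)}\gtrsim k .
\]
Counting the later intervals of each length shows that $d(I)\le2y(I)$. The function $g(J,\cdot)$ is constant on each tree. So by \eqref{eq:visits}, the expected time to reach $o$ is $\gtrsim W\sum_{|I|=1}b_I\nu_J(I)$. By Lemma~\ref{lem:exit}, $\rad_1(P')\gtrsim2^kW$ in the first case and $\rad_1(P')\gtrsim kW$ in the second.

\textbf{The fast zoning.}
In $G$, each skeleton step before $o$ multiplies $1/|I|$ by at most $3/4$ in expectation. Thus $\sum_{|I|=1}\nu_J(I)\le4$ for every $J$. For a nonempty set $A\subset V$, put $M=\log(2N/|A|)$. We claim that for every vertex $x$,
\begin{equation}\label{eq:occ}
\sum_{y\in A}g(x,y)\lesssim\max_{|I|=1}\min(\ell_I|A|,\,Wb_I)+M|A|+400^{2n}.
\end{equation}
The links contain $\lesssim400^n$ vertices, at each of which $g\lesssim400^n$. This gives the last term. For $y$ in the tree at $I$, the value $g(x,y)$ equals $g(x,I)$ plus, if $x$ is in the same tree, the resistance of the common part of the paths from $x$ and $y$ to $I$. The values $g(x,I)$ give the first term, by \eqref{eq:visits} and the Markov property at the first interval visited. The resistances sum to $\lesssim\sum_{i\ge0}\min(|A|,2^{-i}N)\lesssim M|A|$. This proves \eqref{eq:occ}.

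Taking $A=V$ shows that $o$ is reached in expected time $\lesssim W$ from any start. We may take $u_{xz}=g(x,\cdot)-g(z,\cdot)$ in Lemma~\ref{lem:exit}, so $\rad_1(P)\lesssim W$. This proves the first claim.

Now let $b_I=1/d(I)$. Either $\ell_I\le e^{M/2}$ or $d(I)\gtrsim M$, and always $M\lesssim n$. So the right side of \eqref{eq:occ} is $\lesssim W/M$. Pass to the continuous-time chain, with kernel $H_t$, and let $t=CW$ with $C$ large. By the Markov property, the probability of staying in $A\setminus\{o\}$ until time $t$ is at most $e^{-3M}\le\tau(A)/8$.

The function $NH_s(o,o)-1$ decreases in $s$, and its integral is the expected hitting time of $o$ from $\tau$~\cite{AF}. Hence $NH_{2t}(o,o)-1\le1/64$, and Cauchy--Schwarz gives $H_t(o,A)\le\tau(A)+\frac18\sqrt{\tau(A)}$. From any start, the probability of staying in $A$ until time $2t$ is therefore at most $\tau(A)+\frac14\sqrt{\tau(A)}$.

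Hermon and Peres~\cite[Theorem 1.1]{HP} proved that the continuous-time $L^2$ mixing time is $O(s)$ if, from every start and for every $A$ with $\tau(A)\le1/2$, the probability of staying in $A$ until time $s$ is at most $\tau(A)+\frac12\sqrt{\tau(A)(1-\tau(A))}$. We have verified this for $s=2t$. Laziness gives $0\le1-\lambda_j\le e^{-\lambda_j}$, so $\rad_2(P)\lesssim W$. By \eqref{eq:p}, $\rad_\infty(P)\lesssim W$, which proves the second claim.
\end{proof}

Here $\log N\asymp h$. So the general worst-case factors $\log N$ and $\log\log N$ are already attained by planar graphs.

\section{Fixed data at arbitrary scales}\label{sec:fixed}

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. Let the population be a probability measure $\mu$ on $\Omega$ whose density is bounded above and away from zero. A \emph{regular zoning} partitions $\Omega$ into $N$ zones, each of population $1/N$ and diameter at most $KN^{-1/2}$. Two zones are adjacent when their closures meet. A subgroup with probability density $F$ relative to $\mu$ gives the data $f_i=\int_{\text{zone }i}F\,d\mu$, which are proportional to the shares used in~\cite{WW}. In this section constants may also depend on $\Omega$ and $\mu$.

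\begin{proposition}[Stability under reaggregation]\label{prop:fixed}
Let $P,P'$ be admissible chains for regular zonings of any sizes $N,N'$, and let $f,f'$ be the corresponding data. For $\epsilon>0$ and $0<\delta\le1$,
\[
\frac{\diff^{P'}_{1,\epsilon+\delta}(f'\to\tau)}{N'}\lesssim\frac{\int F^2d\mu}{\delta^2}\left(\frac{\diff^P_{1,\epsilon}(f\to\tau)+1}{N}+\frac1{N'}\right).
\]
\end{proposition}

\begin{proof}
Put $n=\diff^P_{1,\epsilon}(f\to\tau)$ and $\kappa=\int F^2d\mu$, and let $m\ge1$. We can write $\|f'P'^m-\tau\|_1=(f'-\tau)\cdot g'$, where $g'=P'^mb$ for a vector of signs $b$. By the spectral theorem, $\mathsf e:=\E_{P'}(g')\lesssim N'/m$.

A disc of radius $CN'^{-1/2}$ meets boundedly many zones of the second zoning, and any two points of $\Omega$ are joined in $\Omega$ by a curve of length comparable to their distance. So zones within distance $CN'^{-1/2}$ are at bounded graph distance. Interpolate $g'$ by a Lipschitz partition of unity at that scale. The result $\tilde g$ satisfies
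\[
|\tilde g|\le1,\qquad\int_\Omega|\nabla\tilde g|^2\lesssim\mathsf e,\qquad\int(\tilde g-g')^2d\mu\lesssim\mathsf e/N' .
\]
Let $g$ be the vector of $\mu$-averages of $\tilde g$ over the zones of the first zoning. Extend $\tilde g$ to the plane with comparable Dirichlet integral, and apply the Poincar\'e inequality on a disc of radius $3KN^{-1/2}$ about each zone. These discs have bounded overlap, so $\E_P(g)\lesssim\mathsf e$ and $\int(\tilde g-g)^2d\mu\lesssim\mathsf e/N$. Now
\[
(f'-\tau)\cdot g'=\int(F-1)(g'-g)\,d\mu+(f-\tau)\cdot(g-P^ng)+(fP^n-\tau)\cdot g .
\]
The last term is less than $\epsilon$. Also $\|f-\tau\|_2^2\le\kappa/N$, and $\|g-P^ng\|_2^2\le2n\,\E_P(g)$ by the spectral theorem. The first two terms are therefore $\lesssim\bigl(\kappa\,\mathsf e\,(\frac{n+1}N+\frac1{N'})\bigr)^{1/2}$. They total at most $\delta$ once $m\ge C\kappa\delta^{-2}N'(\frac{n+1}N+\frac1{N'})$.
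\end{proof}

No smoothness of $F$ is assumed. So a reaggregation can erase a checkerboard pattern only if its diffusion distance per unit was already small, in line with the suggestion in~\cite{WW}.

\appendix

\section{Proof of Proposition~\ref{prop:var}}\label{app}

\textbf{Low levels and junctions.}
For $2^j\ge8B$, call $\{2^j\le u<2^{j+1}\}$ the $j$th \emph{window}. It is \emph{clear} if no junction has its level in $[2^{j-3},2^{j+4}]$. The total flux at each level is at most $1$. So \eqref{eq:local} shows that $\sum w|\nabla v|^2$ is $\lesssim2^j$ on the $j$th window, and is bounded on the set of vertices below all the windows. By Cauchy--Schwarz, each of these sets contributes to $\cI$ at most a constant times the square root of its contribution to $\cJ$. Only $O(h+1)$ windows are not clear. Together with the low vertices, they contribute $\lesssim\sqrt{(h+1)\cJ}$.

\textbf{Reduction to one cell.}
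The remaining vertices split into \emph{cells} $Y$, each the intersection of a clear window $j$ with a tube $T$. The band $[2^{j-1},2^{j+2}]$ lies in the core of $T$. Let $\delta$ be the oscillation of $m_T$ on this band, and put
\[
\varepsilon=2^{-j/4},\qquad\phi=\phi_T,\qquad\cA_Y=\phi(\delta+\varepsilon).
\]
By \eqref{eq:unimodal}, $m_T$ is unimodal on the core, so its total variation there is at most $2\omega_T$. The bands have bounded overlap, and the fluxes in each window sum to at most $1$. Hence $\sum_Y\cA_Y\lesssim\cA$. Write $\cI_Y$ and $\cJ_Y$ for the contributions of $Y$. By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:cell}
\cI_Y\lesssim\cA_Y+\sqrt{\cA_Y\cJ_Y}.
\end{equation}
By \eqref{eq:band} and the definition of $\cJ$,
\begin{equation}\label{eq:two}
\sum_Yw|\nabla u|^2\lesssim\phi\,2^j,\qquad\sum_Yw|\nabla q|^2\le2^{-j}\cJ_Y .
\end{equation}
So $\cI_Y\lesssim\sqrt{\phi\cJ_Y}$, which proves \eqref{eq:cell} if $\delta\ge1$. Assume that $\delta<1$, and let $b$ be $\varepsilon$ plus the maximum of $m_T$ on the band. Call $y\in Y$ \emph{good} if $q\le b$ at $y$ and at all its neighbors, and \emph{bad} otherwise.

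\textbf{Good vertices.}
The function $\zeta=(e^{b-q}-1)_+$ satisfies $L_{a'}\zeta\le0$ on $\{u>0\}$, by \eqref{eq:hyp}. At a good vertex, $|\nabla q|\le|\nabla\zeta|$. At vertices of $T$ with level in $(2^{j-1},2^{j+2})$, the maximum principle gives $q\ge b-\delta-\varepsilon$, so $\zeta\lesssim\delta+\varepsilon$ there.

Let $\eta$ vanish outside $T$. On $T$, let it be the piecewise linear function of $2^{-j}u$ that equals $1$ on $[0.9,2.1]$ and $0$ outside $[0.6,3]$. By \eqref{eq:band}, $\E_{a'}(\eta)\lesssim\phi\,2^{-j}$. Since $\E_{a'}(\eta^2\zeta,\zeta)\le0$, equations \eqref{eq:local} and \eqref{eq:ground} give the Caccioppoli estimate
\[
\sum_Yw|\nabla\zeta|^2\lesssim\E_{a'}(\eta\zeta)\lesssim(\delta+\varepsilon)^2\phi\,2^{-j}.
\]
With the first bound in \eqref{eq:two}, the good vertices contribute $\lesssim\phi(\delta+\varepsilon)=\cA_Y$.

\textbf{Bad vertices.}
Let $e$ be an edge within distance $R$ of a bad vertex. Every level $s$ crossed by $e$ lies in the band, has $e\in\gamma_T(s)$, and satisfies $\osc_T(s)\ge b-m_T(s)\ge\varepsilon$. By \eqref{eq:osc}, such levels form a set of measure $\lesssim2^{j/2}/\varepsilon=\varepsilon2^j$. The flux through each of them is $\phi$. Hence \eqref{eq:local} gives
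\[
\sum_{y\text{ bad}}w|\nabla u|^2\lesssim\phi\,\varepsilon\,2^j .
\]
With the second bound in \eqref{eq:two}, the bad vertices contribute $\lesssim\sqrt{\phi\varepsilon\cJ_Y}\le\sqrt{\cA_Y\cJ_Y}$. This proves \eqref{eq:cell} and the proposition. \qed

\end{document}
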